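# The Dimension-Only Geometry of Linear–Quadratic Policy Search: Newton Steps from Noisy Returns with Chosen Restarts and Discounts

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether second-order information can make policy search insensitive to the conditioning of a control problem. We consider the linear–quadratic regulator with $n$ states, $m$ inputs, positive definite costs, deterministic or i.i.d. system matrices and no additive noise. We show that, in a suitable local norm, the log-determinant of the value matrix obeys smoothness and gradient-domination bounds at every stabilizing gain, with constants that depend only on $n$. From this we derive a Newton method with parameter exploration that takes unit steps, needs no stabilizing initial gain and observes one noisy return per episode. Suppose that the learner chooses the initial state and discount of each episode, and knows bounds $\kappa$ on the conditioning and $\nu$ on the relative second moment of the returns. Then $\nu\,\mathrm{poly}(n,m)\,\widetilde O(\log\kappa+1/\epsilon)$ episodes give a $(1+\epsilon)$-optimal gain with high probability. Earlier bounds for policy search from noisy returns are polynomial in the conditioning. Scalar examples show that our dependence on $\nu$, $\kappa$ and $\epsilon$ is optimal up to powers of $\log\log\kappa$ and $\log(1/\epsilon)$.**

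## I. Introduction

Policy Gradient with Parameter-based Exploration (PGPE, [2]) draws deterministic controllers from an upper-level distribution and improves that distribution using their returns. Its step size must be retuned when the system or the cost changes. Manganini, Pirotta, Restelli and Bascetta [1] proposed to estimate the Hessian as well and take unit Newton steps (N-PGPE). On a scalar Linear–Quadratic Regulator (LQR), they observed that the resulting behavior hardly depends on the problem data. Their analysis covers the error of one Hessian estimate. It leaves open whether this invariance holds for a whole learning process, in several dimensions and under noise.

The LQR has since become the main test case for policy search. Fazel et al. [3] proved that its cost is gradient dominated. Malik et al. [4] obtained $\widetilde O(\epsilon^{-2})$ episodes with parameter exploration, and Moghaddam et al. [5] obtained $\widetilde O(\epsilon^{-1})$ with action exploration. Gravell et al. [6] treated random system matrices. Gradually raising the discount removes the need for a stabilizing initial gain [7], [8], although the bound of [8] on the number of stages grows as the fourth power of the optimal cost. Newton and Gauss–Newton updates are studied in [9].

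To our knowledge, all existing bounds for policy search from noisy returns are polynomial in quantities such as the norms of the system matrices and the size of the optimal cost. The survey [10] singles out this dependence as a difficulty. Under additive noise, ill-conditioning provably degrades gradient estimates [11].

We show that this dependence can be made nearly logarithmic for the LQR with positive definite costs and no additive noise. The learner must be able to choose the initial state and the discount of each episode, which is more access than [4] assumes. It sees only the return, whose noise may be as large as the return itself.

The reason is geometric. Let $P_K$ be the value matrix of a gain $K$, and draw initial states with covariance $P_K^{-1}$. Then a perturbation of the control that is cheap cannot change the state covariance much *in any direction*, however slow or badly scaled the system is. As a result, $\log\det P_K$ behaves much like a self-concordant function [12], and the region where unit Newton steps converge has a size that depends only on $n$.

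Several ingredients are borrowed. Restart distributions go back to [13], adaptive exploration covariances to evolution strategies [14], and the discount homotopy to [7], [8]. The main tool is the error bound for balanced truncation [15], in the stochastic form of [16]. What is new is the resulting geometry of policy search and its consequence for sample complexity.

Section III develops the geometry. Section IV gives a variant of N-PGPE and its finite sample analysis. Section V proves lower bounds on the scalar regulator.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|x|_V^2=x^*Vx$. For positive definite matrices, quadratic forms or positive numbers, $X\approx_cY$ means $Y/c\preceq X\preceq cY$.

### A. Linear–Quadratic Regulator

The state $x_t\in\mathbb R^n$ and action $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=A_tx_t+B_tu_t .$$
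The pairs $(A_t,B_t)$ are i.i.d. with finite second moments, and may be deterministic. The immediate cost is $x^TQx+u^TRu$, with $Q,R\succ0$. A policy $u=Kx$ has $d=nm$ parameters. At discount $\gamma$, its expected cost from $x$ is $x^TP_Kx$, where
$$P_K=\sum_{t\ge0}L_K^t(Q+K^TRK),\qquad L_K(X)=\gamma\,\mathbb E\big[(A+BK)^TX(A+BK)\big].$$
We call $K$ *stabilizing at $\gamma$* if this series converges. Since $Q\succ0$, this means that $L_K$ has spectral radius below one. We assume throughout that some gain is stabilizing at the target discount $\bar\gamma\in(0,1]$.

For a stabilizing $K$, set
$$G_K=R+\gamma\,\mathbb E[B^TP_KB],\qquad D_K=G_K^{-1}\big(RK+\gamma\,\mathbb E[B^TP_K(A+BK)]\big).$$
Then $-D_K$ is the Gauss–Newton, or policy iteration, direction [3], [17]. For $u=Kx+v$, expanding the squares gives
$$x^TQx+u^TRu+\gamma\,\mathbb E|Ax+Bu|_{P_K}^2=|x|_{P_K}^2+2v^TG_KD_Kx+|v|_{G_K}^2.\tag{1}$$

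For every $\gamma\le\bar\gamma$, the Riccati equation has a stabilizing solution, that is, there is a stabilizing $K_*$ with $D_{K_*}=0$ [18]. Summing (1) for $K_*$ along the trajectory of any stabilizing $K$ shows that $P_*:=P_{K_*}\preceq P_K$. In particular, $P_*$ is nondecreasing in $\gamma$.

The *conditioning* $\kappa\ge2$ is any common upper bound on three quantities: the condition number of $\mathrm{diag}(Q,R)$, the moment $\mathbb E\|[A\ B]\|_{\rm op}^2$, and the largest eigenvalue of $Q^{-1}P_*$ at $\bar\gamma$.

### B. Parameter Exploration

The learner knows neither $Q,R$ nor the law of $(A,B)$. In each episode it selects a gain $K$, an initial state $x$ and a discount $\gamma\in[0,\bar\gamma]$. It then observes a single number $Y$, a noisy version of $x^TP_Kx$. As in [4], returns have infinite horizon and we count episodes rather than transitions.

The goal is a gain with $P_K\preceq(1+\epsilon)P_*$ at $\bar\gamma$. We call such a gain *$(1+\epsilon)$-optimal*. It is nearly optimal from every initial state.

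## III. Second-Order Geometry

In this section $\gamma$ is fixed and $\sqrt\gamma$ is absorbed into $A_t,B_t$. For a stabilizing $K$, let $L_K^\dagger$ be the adjoint of $L_K$ and define
$$\Phi(K)=\log\det P_K,\qquad \Sigma_K=\sum_{t\ge0}(L_K^\dagger)^t(P_K^{-1}),\qquad \|\Delta\|_K^2=\mathrm{tr}(G_K\Delta\Sigma_K\Delta^*),$$
$$\lambda=\|D_K\|_K,\qquad \beta=2\sqrt n+8n\lambda .$$
Thus $\Sigma_K$ is the accumulated state covariance when the initial covariance is $P_K^{-1}$.

The norm and the differences of $\Phi$ are invariant under linear changes of the state and action coordinates. We may therefore *normalize at $K$*, so that $P_K=I$ and $G_K=I$. In these coordinates we write $D=D_K$, $F_t=A_t+B_tK$, and $\|U\|_K^2=\mathrm{tr}(U\Sigma_KU^*)$ for any complex $U$ with $n$ columns.

A *signal* is a sequence of complex random vectors or matrices $y_t$, each a function of $(A_s,B_s)_{s<t}$. Its norm is given by $\|y\|^2=\sum_t\mathbb E|y_t|^2$. Let $\mathcal Tv$ denote the solution of
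$$x_{t+1}=F_tx_t+B_tv_t,\qquad x_0=0 .$$
Let $x^0$ denote the matrix-valued solution with $v=0$ and $x_0=I$, so that $\|Ux^0\|=\|U\|_K$.

The first lemma is a discrete-time version of the bound in [15], [16]. We include the proof for completeness.

**Lemma III.1.** *Suppose that Hermitian matrices $V\succ0$ and $O\succeq0$ satisfy, for all complex $x,v$,*
$$\mathbb E|Fx+Bv|_V^2\le|x|_V^2+|v|^2,\qquad \mathbb E|Fx|_O^2+|Ux|^2\le|x|_O^2 .$$
*Then $\|U\mathcal Tv\|\le2\sqrt{n\,\mathrm{tr}(V^{-1}O)}\,\|v\|$ for every signal $v$.*

*Proof.* It suffices to treat vector signals. Choose complex coordinates with $V=I$ and $O=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Let $\Pi_k$ project onto the first $k$ coordinates, and define
$$y^k_{t+1}=\Pi_k(F_ty^k_t+B_tv_t),\qquad y_0^k=0 .$$
Then $y^0=0$ and $y^n=\mathcal Tv$.

Fix $k\ge1$ and put $p=y^k-y^{k-1}$ and $q=y^k+y^{k-1}$. At time $t$, let $a=F_tp_t$ and $b=F_tq_t+2B_tv_t$. The vectors $p_{t+1},q_{t+1}$ agree with $a,b$ in coordinates below $k$ and vanish in coordinates above $k$. In coordinate $k$ both equal $(a_k+b_k)/2$. Hence
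$$|p_{t+1}|_O^2+\sigma_k^2|q_{t+1}|^2\le|a|_O^2+\sigma_k^2|b|^2 .$$
By the hypotheses, the conditional expectation of the right side is at most
$$|p_t|_O^2+\sigma_k^2|q_t|^2-|Up_t|^2+4\sigma_k^2|v_t|^2 .$$
Summing over $t$ gives $\|Up\|\le2\sigma_k\|v\|$. Now sum over $k$ and apply Cauchy–Schwarz. ∎

The next lemma says that the effect of a control perturbation on any linear output is bounded by the size of that output under the restart covariance $P_K^{-1}$.

**Lemma III.2.** *In coordinates normalized at a stabilizing $K$, every complex $U$ and every signal $v$ satisfy*
$$\|U\mathcal Tv\|\le\beta\,\|U\|_K\|v\| .$$

*Proof.* The operator $\mathcal T$ is bounded. Indeed, for $X=\sum_tL_K^t(I)$, Young's inequality gives $\mathbb E|Fx+Bv|_X^2\le|x|_X^2-|x|^2/2+c|v|^2$ for some finite $c$. Let $g$ be the norm of $D\mathcal T$, and fix $g'>g$.

As in the stochastic bounded real lemma [19], define
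$$Z(x_0)=\sup_v\big(\|Dx\|^2-g'^2\|v\|^2\big),$$
where $x$ starts at the vector $x_0$ and is driven by $v$. The maximand is quadratic in $(x_0,v)$ and uniformly concave in $v$. So $Z$ is a finite nonnegative quadratic form, and the maximizer is linear in $x_0$. Using an arbitrary first input and the maximizer afterwards gives, for all vectors $x,v$,
$$|Dx|^2-g'^2|v|^2+\mathbb EZ(Fx+Bv)\le Z(x).$$
Identity (1) also gives
$$\mathbb E|Fx+Bv|^2\le|x|^2+|Dx|^2/g'+(1+g')|v|^2 .$$
Divide the first inequality by $g'$ and add the second. It follows that $V=(I+Z/g')/(1+2g')$ satisfies the first hypothesis of Lemma III.1. This extends to complex vectors because all matrices involved are real.

The matrix $O=\sum_tL_K^t(U^*U)$ satisfies the second hypothesis and has trace $\|U\|_K^2$. Letting $g'\downarrow g$, we obtain the claim with $b=2\sqrt{n(1+2g)}$ in place of $\beta$. Taking $U=D$ gives $g\le b\lambda$. Thus $b^2\le4n+8n\lambda b$, which implies $b\le\beta$. ∎

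**Theorem III.3.** *For every LQR of Section II-A and every stabilizing gain $K$, the following hold.*

*(a) Every real $K+\Delta$ with $\beta\|\Delta\|_K\le1/2$ is stabilizing. On the corresponding complex ball, $\Phi$ extends holomorphically and $|\Phi(K+\Delta)-\Phi(K)|\le1$. Consequently, for all $k\ge1$ and all $\Delta$,*
$$|\nabla^k\Phi(K)[\Delta,\dots,\Delta]|\le k!\,(2\beta\|\Delta\|_K)^k .$$

*(b) The gradient of $\Phi$ for the inner product of $\|\cdot\|_K$ is $2D_K$, and*
$$\lambda^2\ge\min\Big\{\frac{\Phi(K)-\Phi(K_*)}3,\ \frac1{256n}\Big\}.$$

*(c) The damped step $K'=K-D_K/(4+12\beta\lambda)$ is stabilizing. From any stabilizing $K_0$, iterating this step with exact quantities gives a $(1+\epsilon)$-optimal gain, for $\epsilon\le1/2$, within*
$$O\big(n\,[\Phi(K_0)-\Phi(K_*)]+\log(1/\epsilon)\big)$$
*steps. The implied constant is absolute.*

*Proof.* Normalize at $K$.

(a) Let $r=\|\Delta\|_K\le1/(2\beta)$. Under $K+\Delta$ and from $x_0=I$, the state is $x=x^0+\mathcal Tv$ with $v=\Delta x$. By Lemma III.2, $\Delta\mathcal T$ has norm at most $\beta r\le1/2$. The recursion has a unique solution, which is therefore
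$$v=\sum_{k\ge0}(\Delta\mathcal T)^k\Delta x^0 .\tag{2}$$
It follows that
$$\|v\|\le\frac r{1-\beta r}\le2r,\qquad \|v-\Delta x^0\|\le2\beta r^2,\qquad \|Dx\|\le\lambda+\beta\lambda\|v\|\le2\lambda .$$

For real $\Delta$, the state is square summable, so $K+\Delta$ is stabilizing. Summing (1) gives $P_{K+\Delta}=I+X$, where
$$X=\sum_t\mathbb E\big[v_t^Tv_t+v_t^TDx_t+x_t^TD^Tv_t\big].\tag{3}$$
By (2), this expression is holomorphic in complex $\Delta$. Its trace norm is at most $4r^2+8r\lambda\le\beta r\le1/2$. Hence $\mathrm{tr}\log(I+X)$ is holomorphic and has modulus at most one. Cauchy's estimate gives the derivative bounds.

(b) For real $\Delta$ as above,
$$\langle v,Dx\rangle-\langle\Delta,D\rangle_K=\langle v-\Delta x^0,Dx\rangle+\langle\Delta x^0,D\mathcal Tv\rangle .$$
The bounds in (a) then yield
$$|\mathrm{tr}X-2\langle\Delta,D\rangle_K|\le(4+12\beta\lambda)r^2,\tag{4}$$
which identifies the gradient.

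Suppose now that $\lambda\le1/(16\sqrt n)$, so that $\beta\lambda\le5/32$. Run $K_*$ from $x_0=I$ and put $v=(K_*-K)x$. By (1) and Lemma III.2,
$$\mathrm{tr}P_*-n=\|v\|^2+2\langle v,Dx\rangle\ge(1-2\beta\lambda)\|v\|^2-2\lambda\|v\|\ge-2\lambda^2 .$$
The eigenvalues of $I-P_*$ are thus nonnegative and sum to at most $2\lambda^2\le1/128$. Therefore $\Phi(K)-\Phi(K_*)=-\log\det P_*\le3\lambda^2$.

(c) The step has $\beta r\le1/12$, so (a) applies. By (4) and $\log\det(I+X)\le\mathrm{tr}X$, it lowers $\Phi$ by at least
$$\frac{\lambda^2}{4+24\sqrt n\lambda+96n\lambda^2}.$$
This expression increases with $\lambda$ and is at least $\lambda^2/6$ when $\lambda\le1/(16\sqrt n)$. By (b), the decrease is at least
$$\min\Big\{\frac{\Phi(K)-\Phi(K_*)}{18},\ \frac1{1536n}\Big\}.$$
Finally, since $P_K\succeq P_*$, a gap of at most $\log(1+\epsilon)$ implies $(1+\epsilon)$-optimality. ∎

The corresponding bounds in [3] involve the system matrices, the costs and the optimal state covariance. Here none of these appears, even inside a logarithm.

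At $K_*$ we have $\lambda=0$ and $\beta=2\sqrt n$, and the estimates become sharper. Write $\|\cdot\|_*$ and $\Sigma_*$ for the quantities at $K_*$. Define the relative excess cost
$$e(K)=\mathrm{tr}(P_*^{-1}P_K)-n,$$
so that $P_K\preceq(1+e(K))P_*$. Let $\widetilde\Sigma_K=\sum_t(L_K^\dagger)^t(P_*^{-1})$.

**Corollary III.4.** *Let $K=K_*+\Delta$ and $r=\|\Delta\|_*$.*

*(a) If $K$ is stabilizing and $a=2\sqrt{n\,e(K)}\le1$, then*
$$(1-a)^2\Sigma_*\preceq\widetilde\Sigma_K\preceq(1+a)^2\Sigma_*,\qquad(1-a)^2r^2\le e(K).$$

*(b) If $r\le1/(4\sqrt n)$, then $e(K)\le r^2/(1-2\sqrt n\,r)^2$. Moreover, for $S\approx_cP_*^{-1}$,*
$$\mathrm{tr}(SP_K)=\mathrm{tr}(SP_*)+q_S(\Delta)+\omega(\Delta),$$
*where $q_S\approx_c\|\cdot\|_*^2$ is a quadratic form. The remainder $\omega$ is holomorphic on the complex ball of that radius, and $|\omega(\Delta)|\le12c\sqrt n\,\|\Delta\|_*^3$ there.*

*Proof.* Normalize at $K_*$ and run $K$ from $x_0=I$. By (1), $v=\Delta x$ satisfies $\|v\|^2=e(K)$. Lemma III.2 gives
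$$\big|\,\|Ux\|-\|U\|_*\big|\le a\|U\|_* .$$
Taking $U$ to be an arbitrary row vector, and then $U=\Delta$, proves (a).

The first claim in (b) follows from (2). For the second, start from $x_0=S^{1/2}$. Let $w$ be the first term of the series (2), so that $\|w\|^2\le cr^2$, and put $q_S(\Delta)=\sum_t\mathbb E\,\mathrm{tr}(w_t^Tw_t)$. By (3) with $D=0$,
$$|\omega|\le\|v-w\|\,\|v+w\|\le(2\beta r\|w\|)(3\|w\|)\le12c\sqrt n\,r^3 .\qquad∎$$

So the cost is close to a quadratic on a ball whose radius depends only on $n$. On that ball it varies by a fraction $1/\mathrm{poly}(n)$ of its value, which is enough to be measured from noisy returns.

## IV. Newton PGPE from Noisy Returns

We now let the discount vary. Write $P_\gamma$, $G_\gamma$, $\Sigma_\gamma$ and $e_\gamma$ for the quantities attached to the optimum at $\gamma$. Let $M_\gamma$ be the $d\times d$ matrix of the form $\|\cdot\|_*^2$. The number $\tau_\gamma=\mathrm{tr}(P_\gamma\Sigma_\gamma)\ge n$ plays the role of an effective horizon.

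**Assumption IV.1.** *Episodes are independent given the learner's choices. Whenever $\gamma=0$ or $P_K\preceq2P_\gamma$, the return satisfies*
$$\mathbb EY=x^TP_Kx,\qquad\mathbb EY^2\le\nu\,(x^TP_Kx)^2 .$$

This covers deterministic systems whose returns are multiplied by independent noise with mean one and finite variance. For random system matrices it is a fourth-moment condition on nearly optimal gains, and it can fail.

Put $\eta=\eta_0/n$, where $\eta_0$ is a sufficiently small absolute constant. We write $X\simeq Y$ for $X\approx_{1+O(\sqrt{\eta_0})}Y$. The notation $\widetilde O$ hides powers of $\log d$, $\log(1/\epsilon)$, $\log(1/\delta)$ and $\log\log\kappa$, where $\delta$ is the failure probability.

### A. Estimates

As in [1], all estimates are built from weighted returns. We aggregate them by the geometric median of block means. For $N$ i.i.d. copies of a vector $Z$, its error is $O(\sqrt{\mathbb E|Z|^2\log(1/\delta)/N})$ with probability $1-\delta$ [22].

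For $\zeta$ uniform on the unit sphere of $\mathbb R^p$, let $\mathcal H(\zeta)=p\big((p+2)\zeta\zeta^T-I\big)$. The moments of the sphere give
$$\mathbb E\big[\tfrac12(\zeta^TW\zeta)\,\mathcal H(\zeta)\big]=W\tag{5}$$
for symmetric $W$. So if $W\succeq0$ and returns with mean $\zeta^TW\zeta$ are available, $\widetilde O(\nu p^4)$ episodes estimate $W$ within $\|W\|_{\rm op}/1000$.

Given a gain $K$, a restart covariance $S$ and a $d\times d$ exploration matrix $C\succ0$, define
$$\varphi(z)=\mathrm{tr}\big(SP_{K+C^{1/2}z}\big),\qquad z\in\mathbb R^d .$$
An episode started from $\sqrt n\,S^{1/2}\xi$, with $\xi$ uniform on the unit sphere of $\mathbb R^n$, gives an unbiased sample $Y$ of $\varphi(z)$.

A Gaussian upper-level distribution can draw gains of infinite cost. We instead draw $z=\sqrt\eta\,s\zeta$, with $s$ uniform on $[-1,1]$ and $\zeta$ uniform on the unit sphere of $\mathbb R^d$. We replace the Gaussian weights of [1] by the kernels of [20], [21]. With $\mathsf P_j$ the Legendre polynomials, these are
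$$k_i(s)=\frac1{i!}\sum_{j=0}^{\ell}(2j+1)\,\mathsf P_j^{(i)}(0)\,\mathsf P_j(s),\qquad i=1,2 .$$
They satisfy $\mathbb E[k_i(s)s^j]=\mathbf 1\{i=j\}$ for $0\le j\le\ell$, and $\mathbb Ek_i^2=O(\ell^{2i+2})$. The single-episode estimates of the gradient and Hessian are
$$\frac d{\sqrt\eta}\,k_1(s)\,\zeta\,Y,\qquad\frac1\eta\,k_2(s)\,\mathcal H(\zeta)\,Y.\tag{6}$$

**Lemma IV.2.** *Suppose that $\varphi$ is holomorphic with $|\varphi-\varphi(0)|\le1$ on the complex ball $|z|\le2\sqrt\eta$, and that the sampled returns satisfy $\mathbb E[Y^2\mid z]\le5\nu n^2$. Let $\alpha<1$ and take $\ell$ a large enough multiple of $\log(2d/\alpha)$. Up to powers of $\ell$ and $\log(1/\delta)$,*
$$\nu d^2n^3/\alpha^2+\nu d^4n^4$$
*episodes estimate $\nabla\varphi(0)$ within $\alpha$ and $\nabla^2\varphi(0)$ within $10^{-3}$, with probability $1-\delta$.*

*Proof.* By Cauchy's estimate, $s\mapsto\varphi(\sqrt\eta\,s\zeta)$ differs from its Taylor polynomial of degree $\ell$ by at most $2^{-\ell}$ on $[-1,1]$. On that polynomial, the estimates (6) are unbiased by the kernel identities and (5). Their biases are therefore $O(d^2n\ell^32^{-\ell})$. Their second moments are $O(\nu d^2n^3\ell^4)$ and $O(\nu d^4n^4\ell^6)$, respectively. ∎

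The analysis uses only these error bounds and never needs an unbiased Newton direction. One batch can therefore serve for both estimates.

### B. Algorithm

The inputs are $n,m,\bar\gamma,\epsilon,\delta$ and the bounds $\kappa,\nu$.

**Calibration.** Start with $T=I_{n+m}$ and repeat the following $\lceil\log\kappa\rceil+2$ times. Estimate $W=T^T\mathrm{diag}(Q,R)\,T$ by (5), using $\gamma=0$, the pair $(x,u)=T\zeta$ and the gain $ux^T/|x|^2$. Then replace $T$ by $T(\widehat W+\|\widehat W\|_{\rm op}I/100)^{-1/2}$.

Let $\widehat Q,\widehat R$ be the diagonal blocks of the final $(TT^T)^{-1}$. Let $C^{-1}$ be the matrix of the form $\Delta\mapsto\mathrm{tr}(\widehat R\Delta\widehat Q^{-1}\Delta^T)$, and set
$$K=0,\qquad S=\widehat Q^{-1},\qquad\widehat\tau=n,\qquad\gamma=\gamma_0:=\min\{\bar\gamma,\ \eta/(2n\kappa^2)\}.$$

**Iteration.**

1. *Restart distribution.* Estimate $W=S^{1/2}P_KS^{1/2}$ by (5). Replace $S$ by $S^{1/2}\widehat W^{-1}S^{1/2}$.

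2. *Unit Newton step.* Obtain $\widehat g,\widehat H$ from Lemma IV.2. Use $\alpha=\sqrt\eta/4$ if $\gamma<\bar\gamma$, and $\alpha=\sqrt{\min\{\epsilon,\eta\}}/4$ otherwise. Set
$$K\leftarrow K-C^{1/2}\widehat H^{-1}\widehat g,\qquad C\leftarrow2C^{1/2}\widehat H^{-1}C^{1/2}.$$

3. *Discount.* Let $h=\eta/\widehat\tau$. If $(1+h)\gamma\ge\bar\gamma$, set $\gamma=\bar\gamma$. Otherwise estimate $\mathrm{tr}(SP_K)$ at $\gamma$ and at $(1+h)\gamma$, each within $\eta/100$. Calling the estimates $f$ and $f'$, set
$$\widehat\tau\leftarrow n+(f'-f)/h,\qquad\gamma\leftarrow(1+h)\gamma .$$

The algorithm returns $K$ after $\lceil\log(1/\epsilon)\rceil+1$ iterations at $\bar\gamma$.

### C. Finite Sample Analysis

The next three lemmas assume that all estimates meet their stated accuracy. We say that the algorithm is *ready at $\gamma$* if
$$e_\gamma(K)\le4\eta,\qquad S\approx_2P_\gamma^{-1},\qquad C\approx_2M_\gamma^{-1},$$
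and, when $\gamma<\bar\gamma$, also $\widehat\tau\approx_2\tau_\gamma$.

**Lemma IV.3.** *After calibration, the algorithm is ready at $\gamma_0$.*

*Proof.* If $W$ has condition number $k$, then
$$W\preceq\widehat W+\|\widehat W\|_{\rm op}I/100\preceq(1+0.012k)W .$$
The next $W$ therefore has spectrum in $[1/(1+0.012k),1]$. Initially $k\le\kappa$, so the final spectrum lies in $[1/1.02,1]$. Hence $\widehat Q\approx_{1.02}Q$ and $\widehat R\approx_{1.02}R$.

For $K=0$ at $\gamma_0$, we have $L_K(Q)\preceq\gamma_0\kappa^2Q\preceq\eta Q/(2n)$. Thus $\mathrm{tr}(Q^{-1}P_K)-n\le\eta$. Since $Q\preceq P_{\gamma_0}\preceq P_K$, this gives $e_{\gamma_0}(0)\le\eta$ and $P_{\gamma_0}\simeq Q$. Also, $R\preceq G_{\gamma_0}\preceq(1+2\gamma_0\kappa^2)R$.

The same trace bound gives $\sum_{t\ge1}(L_K^\dagger)^t(Q^{-1})\preceq\eta Q^{-1}$. By Corollary III.4(a), $\Sigma_{\gamma_0}\simeq Q^{-1}$ and hence $\tau_{\gamma_0}\simeq n$. All four conditions follow. ∎

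**Lemma IV.4.** *Suppose that the algorithm is ready at $\gamma$, and let $r=\|K-K_*\|_*$. Every gain sampled in Steps 1 and 2 has value matrix at most $2P_\gamma$. After these steps,*
$$\|K-K_*\|_*\le r/10+\alpha,\qquad e_\gamma(K)\le\eta,\qquad S\approx_{1.05}P_\gamma^{-1},\qquad C\approx_{1.1}M_\gamma^{-1}.$$

*Proof.* In Step 1, $P_K\simeq P_\gamma$ and $W$ has condition number at most five. So $\widehat W\approx_{1.01}W$, which proves the claim on $S$.

Corollary III.4(a) gives $r\le3\sqrt\eta$. For complex $|z|\le2\sqrt\eta$, the gain $K+C^{1/2}z$ is thus within $6\sqrt\eta$ of $K_*$. By Corollary III.4(b), $\varphi$ is holomorphic there and varies by $O(\eta)$, and the real gains have $e_\gamma=O(\eta)\le1$. Assumption IV.1 applies, and the hypotheses of Lemma IV.2 hold.

Use coordinates on gains in which $M_\gamma=I$, and express the estimated derivatives in them. Let $\Delta=K-K_*$, and let $M_S\approx_{1.05}I$ be the matrix of $q_S$. Cauchy's estimates on the ball of radius $r$ around $\Delta$ give
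$$|\nabla\omega(\Delta)|=O(\sqrt n\,r^2),\qquad\|\nabla^2\omega(\Delta)\|_{\rm op}=O(\sqrt n\,r).$$
Since $\sqrt n\,r\le3\sqrt{\eta_0}$ and $C\approx_2I$,
$$\|\widehat H-2M_S\|_{\rm op}\le0.002+O(\sqrt{\eta_0}),\qquad|\widehat g-2M_S\Delta|\le\sqrt2\,\alpha+O(\sqrt{\eta_0})\,r .$$
The first bound gives $\widehat H\succeq1.8I$ and the claim on $C$. The new error is
$$\widehat H^{-1}\big[(\widehat H-2M_S)\Delta-(\widehat g-2M_S\Delta)\big],$$
whose norm is at most $r/10+\alpha\le0.55\sqrt\eta$. Corollary III.4(b) now gives $e_\gamma(K)\le\eta$. ∎

It remains to control the changes of discount. A long horizon forces a small change. However, it also makes the bounded potential
$$\Psi(\gamma)=\log\det(\gamma P_\gamma)$$
grow quickly, and the two effects cancel.

**Lemma IV.5.** *Let $e_\gamma(K)\le\eta$ and $\gamma'=(1+h)\gamma\le\bar\gamma$, with $0<h\tau_\gamma\le2\eta$. Then $K$ is stabilizing at $\gamma'$. Writing $P_K'$ for its value matrix there:*

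*(a) $e_{\gamma'}(K)\le4\eta$, $P_{\gamma'}\simeq P_\gamma$, $M_{\gamma'}\simeq M_\gamma$ and $\tau_{\gamma'}\simeq\tau_\gamma$;*

*(b) $n+\mathrm{tr}\big(P_\gamma^{-1}(P_K'-P_K)\big)/h\simeq\tau_\gamma$;*

*(c) $\Psi(\gamma')-\Psi(\gamma)\ge h\tau_\gamma/2$.*

*Proof.* Normalize so that $P_\gamma=I$. Let $L=L_K$ at $\gamma$, and put $\mathcal N=\sum_{t\ge1}L^t$ and $\theta=\mathrm{tr}\,\mathcal N(I)$. By Corollary III.4(a),
$$n+\theta=\mathrm{tr}\,\widetilde\Sigma_K\simeq\tau_\gamma .$$
Both $\mathcal N(I)$ and $\mathcal N^\dagger(I)$ are positive semidefinite with trace $\theta$, so both are at most $\theta I$.

Since $I-(1+h)L=(I-L)(I-h\mathcal N)$ and $h\theta<1$, the series $\sum_k(h\mathcal N)^k(P_K)$ converges to a positive definite solution of the value equation at $\gamma'$. Hence $K$ is stabilizing there, and the series equals $P_K'$. From $I\preceq P_K\preceq(1+\eta)I$ we get
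$$h\theta\le\mathrm{tr}(P_K'-P_K)\le\frac{(1+\eta)h\theta}{1-h\theta}\le3\eta .$$
This proves (b). Together with $I\preceq P_{\gamma'}\preceq P_K'$, it also gives $e_{\gamma'}(K)\le4\eta$ and $P_{\gamma'}\simeq I$. As $h\le2\eta$, we obtain $G_{\gamma'}\simeq G_\gamma$.

At $\gamma'$, the accumulated covariance of $K$ started from $I$ is
$$(I-L^\dagger)^{-1}\sum_{k\ge0}(h\mathcal N^\dagger)^k(I).$$
It lies between $\widetilde\Sigma_K$ and $\widetilde\Sigma_K/(1-h\theta)$. Starting from $P_{\gamma'}^{-1}$ instead changes it by a factor of at most $1+4\eta$. Applying Corollary III.4(a) at both discounts gives $\Sigma_{\gamma'}\simeq\Sigma_\gamma$, which completes (a).

For (c), let $K'$ be optimal at $\gamma'$, let $L'$ be its operator there, and put $Q'=Q+K'^TRK'$. Then $P_{\gamma'}=Q'+L'(P_{\gamma'})$. Identity (1) at the optimum for $\gamma$ gives $I\preceq Q'+L'(I)/(1+h)$. Subtracting and iterating,
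$$P_{\gamma'}-I\succeq\frac h{1+h}\sum_{t\ge1}L'^{\,t}(I).$$
Therefore
$$\log\det P_{\gamma'}\ge\mathrm{tr}\big(P_{\gamma'}^{-1}(P_{\gamma'}-I)\big)\ge\frac h{1+h}\big(\mathrm{tr}\,\Sigma_{\gamma'}-n\big).$$
Add $n\log(1+h)\ge nh/(1+h)$ and use $\mathrm{tr}\,\Sigma_{\gamma'}\simeq\tau_\gamma$. ∎

Combining the lemmas gives the main result.

**Theorem IV.6.** *Consider an LQR of Section II-A in which the learner chooses initial states and discounts, and suppose that Assumption IV.1 holds. Given the bounds $\kappa,\nu$ and $\epsilon,\delta\in(0,1/2]$, the algorithm returns a $(1+\epsilon)$-optimal gain with probability at least $1-\delta$. It takes $O(n^2\log(n\kappa)+\log(1/\epsilon))$ unit Newton steps and uses*
$$\widetilde O\Big(\nu\,d^4n^6\log\kappa+\frac{\nu\,d^2n^3}\epsilon\Big)$$
*episodes. On the same event, every gain run after calibration costs at most twice the optimum, from every state, at the discount in use.*

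*Proof.* Suppose first that all estimates are accurate. The algorithm starts ready by Lemma IV.3. If it is ready at $\gamma<\bar\gamma$, then $\eta/2\le h\tau_\gamma\le2\eta$. Lemmas IV.4 and IV.5(a) give the first three conditions of readiness at the next discount, also when that discount is capped at $\bar\gamma$.

For the fourth condition, note that $P_K'-P_K\succeq0$. Replacing $P_\gamma^{-1}$ by $S$ in Lemma IV.5(b) therefore costs a factor of at most $1.05$. Sampling adds an error of at most $\eta/(50h)\le\tau_\gamma/25$. So the new $\widehat\tau$ is within a factor two of $\tau_{\gamma'}$, and readiness is preserved. All sampled gains satisfy the stated cost bound.

By Lemma IV.5(c), each uncapped change of discount raises $\Psi$ by at least $\eta/4$. Since $P_{\gamma_0}\succeq Q$,
$$\Psi(\bar\gamma)-\Psi(\gamma_0)\le n\log(\kappa/\gamma_0).$$
Hence $\bar\gamma$ is reached within $O(n^2\log(n\kappa))$ iterations.

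After $j$ iterations at $\bar\gamma$, Lemma IV.4 gives
$$\|K-K_*\|_*\le3\sqrt\eta\,10^{-j}+\tfrac{10}9\alpha .$$
At termination this is at most $\sqrt\epsilon/2$. By Corollary III.4(b), $e_{\bar\gamma}(K)\le\epsilon$.

Each estimate's hypotheses hold as long as all earlier estimates were accurate. Stop the algorithm if it exceeds the iteration bound, and divide $\delta$ equally among the estimates. A union bound gives the stated probability.

Calibration costs $\widetilde O(\nu d^4\log\kappa)$ episodes, since $n+m\le d+1$. Steps 1 and 3 cost $\widetilde O(\nu n^4)$ each. Step 2 costs $\widetilde O(\nu d^4n^4)$, plus $\widetilde O(\nu d^2n^3/\epsilon)$ when $\gamma=\bar\gamma$. Summing gives the total. ∎

For fixed $\nu$, the episode count is thus polynomial even when the conditioning is exponential in the dimension.

## V. Lower Bounds on the Scalar Regulator

Both terms of Theorem IV.6 are needed already for a deterministic scalar regulator, the type of system used in the experiments of [1].

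**Theorem V.1.** *Let $n=m=1$, $\bar\gamma=1$ and $\nu\ge3$, and let $\kappa$ and $1/\epsilon$ exceed an absolute constant. Consider any algorithm that uses at most $N$ episodes, with gains, initial states and discounts of its choice. Suppose that it returns a $(1+\epsilon)$-optimal gain with probability $2/3$ on every instance with conditioning at most $\kappa$ that satisfies Assumption IV.1. Then*
$$N=\Omega\Big(\nu\,\frac{\log\kappa}{\log\log\kappa}+\frac\nu\epsilon\Big).$$

*Proof.* Take $B=R=1$. The cost of a query $(K,x,\gamma)$ with $x\ne0$ is
$$J=\frac{x^2(Q+K^2)}{1-\gamma(A+K)^2},$$
or infinity when the denominator is not positive. Let $p=\mathrm e/\nu$. The return is zero with probability $1-p$. Otherwise it equals $J\,\mathrm e^{Z-1/2}/p$, with $Z$ standard normal. Assumption IV.1 holds, and an informative episode reveals $\log J+Z$.

*Dependence on $\kappa$.* Let $Q=1$, and let $A$ be uniform on $\{4,8,\dots,4\Lambda\}$, where $\Lambda=\lfloor\sqrt{\kappa-1}/4\rfloor$. The gain $-A$ shows that $P_*\le1+A^2\le\kappa$. A successful output has $|A+K|<1$, so it identifies $A$.

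For any fixed query, the finite values of $\log J$ over these instances are covered by $O(\log\Lambda)$ unit intervals. This is immediate for $\gamma=0$. Otherwise put $w=\gamma^{-1/2}$, so that $1/J$ is proportional to
$$(w-|A+K|)(w+|A+K|).$$
The second factor lies in $[w,2w]$. For each sign of $A+K$, the positive values of the first factor lie in a progression $b,b+4,\dots,b+4(\Lambda-1)$ with $b>0$. Apart from its first term, this progression spans a ratio of at most $\Lambda$. This proves the covering claim.

Within one interval, the laws of $\log J+Z$ have Kullback–Leibler divergence at most $1/2$. Treat $J=\infty$ as one further class. Given any history, an episode then carries mutual information at most $p\,(\log\log\Lambda+O(1))$ about $A$. Fano's inequality gives the first term.

*Dependence on $\epsilon$.* Let $A=1$ and $Q\in\{1,1+c\sqrt\epsilon\}$. The Riccati equation gives
$$P_*^2=Q(1+P_*),\qquad K_*=-\frac{P_*}{1+P_*},$$
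so $K_*$ has a nonzero derivative in $Q$ at $Q=1$. By (1), $P_K-P_*\ge(1+P_*)(K-K_*)^2$. A successful output is therefore within $\sqrt\epsilon$ of $K_*$. For a large enough constant $c$, no gain succeeds on both instances.

For every query, the two values of $\log J$ are either both infinite or differ by at most $c\sqrt\epsilon$. The divergence between the two laws of the history is thus at most $Npc^2\epsilon/2$. Pinsker's inequality gives the second term. ∎

## VI. Conclusions

The invariance observed in [1] reflects a general property of linear–quadratic control. When restarts are matched to the value function, the smoothness, the gradient domination and the Newton basin are governed by the dimension alone. If the learner can choose restarts and discounts, and the returns have bounded relative variance, a variant of N-PGPE turns this into an episode count that is nearly logarithmic in the conditioning.

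The result has limits. It does not cover the original N-PGPE, which has a fixed Gaussian covariance and a fixed initial distribution, and it does not cover additive process noise. It counts episodes, and a slow system still needs long ones. The powers of $n$ and $m$ in Theorem IV.6 have not been optimized, and their best values remain open.
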